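# Stochastic Filtering with Fallible Actions Is Either Polynomial or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic filtering asks for the posterior distribution of a system's state given its past actions and observations. This paper classifies the problem for *fallible* actions on Boolean fluents. These are deterministic actions of any arity that fail, with no effect, with a fixed probability strictly between 0 and 1. The classification also covers all parity-preserving stochastic actions on two fluents. We assume that arbitrary single-fluent actions and sensors are available, that actions may be chosen adaptively, and that error is averaged over the observations the system generates. For every finite set of such actions, an explicit test selects one of two cases. In the first, a Gibbs sampler filters in time polynomial in the dimension, the horizon and the inverse error. In the second, filtering is as hard as Bayesian inference in arbitrary Boolean circuits, and hence intractable if one-way functions exist.

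## 1 Introduction

An agent whose actions can fail must estimate its state from partial observations (*filtering*). An explicit posterior has exponential size, and sequential Monte Carlo can need exponentially many particles. Known guarantees in high dimension typically assume weak interactions and dynamics that forget the past (Boyen & Koller 1998; Rebeschini & van Handel 2015). Planning domains rarely have these properties.

Hajishirzi and Amir (2007) proposed using logical structure instead. They write each probabilistic action as a mixture of deterministic ones, sample deterministic executions (*logical particles*), and treat each execution exactly. This raises the question of which deterministic actions remain tractable once their outcomes are random. NP-hardness of inference does not settle it, because a reduction may condition on observations that the system would almost never produce.

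In this paper we answer the question for fallible actions and parity-preserving two-fluent actions, in the presence of arbitrary single-fluent actions and sensors (Section 2). We measure error on the histories that an adaptive agent actually generates. If every action satisfies an inequality that we call *balance*, there is a polynomial-time filter. Otherwise the model is *universal*: a filter for it would perform Bayesian inference in every Boolean circuit. For example, swapping the contents of two cells is tractable, while moving a token to an empty cell is universal. Swapping, with two tokens annihilating when they meet, is tractable for success probability up to $3/4$ and universal above it.

The algorithm (Section 3) is a Gibbs sampler on trajectories. Its analysis uses the fact that an action can be written as a mixture in many ways. We choose a mixture whose components are independent of a given bit. A change to that bit then travels along a single path.

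The hardness proof (Section 4) has two steps. Every unbalanced action in our classes can approximately copy a hidden bit, conditioned on a rare observation. An agent can then turn such rare successes into a reliable computation on hidden bits that reveals only its output. The second step holds for arbitrary stochastic actions.

Hardness may seem to conflict with Theorem 3.2 of (Hajishirzi & Amir 2007), but that theorem needs likelihood weights. Let $x$ be false and $y$ a fair coin. Make $x$ true with probability $1/2$, and observe $x\vee y$. The posterior of $x$ is $2/3$, whereas unweighted logical particles give $1/2$.

Balance is the condition that defines the disordered phase of the eight-vertex model. Outside that phase, approximating the zero-field partition function is NP-hard (Cai *et al.* 2020). Inside it, a stronger condition on squared weights gives a reduction to counting perfect matchings (Cai & Liu 2020), which can now be approximated (OpenAI 2026a). A fallible swap violates that stronger condition. Algorithms for common matroid bases (OpenAI 2026b; Chen & Liu 2026) go further in the six-vertex case, using a conservation law that negating a fluent breaks. These results concern worst-case counting. We know of no earlier dichotomy for filtering on observations generated by the model.

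Our mixing proof follows the transport method of (Chen *et al.* 2025) and the single-discrepancy coupling of (Chen & Gu 2024). Obtaining equality constraints from the support of a relation goes back to (Feder 2001). Computing with rare, announced successes is an idea from optical quantum computation (Knill, Laflamme, & Milburn 2001; Duan & Raussendorf 2005). We combine it with one-time truth tables (Ishai *et al.* 2013) and multiplexing (von Neumann 1956).

## 2 Probabilistic Action Models

**Definition 2.1** *An* action *of arity $k$ is a rational stochastic matrix $A(x,y)$ on $\{0,1\}^k$. A model is a fixed finite set $\mathcal A$ of actions. The state consists of $n$ Boolean fluents, initially false. A* step *is one of the following.*

- *An action of $\mathcal A$, applied to distinct fluents. Its outcome is not observed.*
- *A* single-fluent step*, given by nonnegative rational $2\times2$ matrices $M_o$ whose sum is stochastic. It changes one fluent from $x$ to $y$ and emits observation $o$ with probability $M_o(x,y)$.*

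*All other fluents keep their values.*

Single-fluent steps express product priors, negation, resets, and exact or noisy sensors. A *controller* chooses $T$ steps, each depending on its coins and earlier observations. It then chooses a query $\varphi$, which is a formula over the final state. The *history* $h$ records the coins, steps, observations and query.

An *efficient filter* is a randomized algorithm that receives $h$ and $\varepsilon$ and returns $\hat p\in[0,1]$ in time polynomial in $n$, $|h|$ and $1/\varepsilon$. For every controller it must satisfy
$$E\,|\hat p-P(\varphi\mid h)|\le\varepsilon .$$

We delete *idle* arguments, which an action neither changes nor depends on. An action is *fallible* if it applies a map $g:\{0,1\}^k\to\{0,1\}^k$ with probability $p\in(0,1)$ and otherwise does nothing. It is *parity-preserving* if it has arity two and never changes $x_1\oplus x_2$.

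**Definition 2.2** *An action is* balanced *if it has arity at most one, or if it is parity-preserving and each of the following numbers is at most the sum of the other three:*
$$\sqrt{A(00,00)A(11,11)},\qquad \sqrt{A(01,01)A(10,10)},$$
$$\sqrt{A(01,10)A(10,01)},\qquad \sqrt{A(00,11)A(11,00)}.$$

**Example 2.3 (toggles)** A fallible action is parity-preserving exactly when $g$ is a *pair toggle*. Such a map negates both arguments if their values lie in a set $R\subseteq\{0,1\}^2$, and otherwise changes nothing. Put $q=1-p$.

| $R$ | Example | The four numbers | Balanced |
|---|---|---|---|
| one state | move a token to an empty cell | $1,\sqrt q,0,0$ | never |
| two complementary states | swap | $1,q,p,0$ | always |
| two adjacent states | move a token, toggling the target | $\sqrt q,\sqrt q,0,0$ | always |
| three states | swap with annihilation | $\sqrt q,q,p,0$ | iff $p\le 3/4$ |
| four states | negate both | $q,q,p,p$ | always |

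Let $C$ be a Boolean circuit with uniform input $s$ and output $(y,b)$, where $b$ is one bit. *Inference in $C$* is the task of estimating $P(b=1\mid y)$ from $y$. Distances between distributions are in total variation.

**Definition 2.4** *A model is* universal *if there are a controller and a simulator* Sim*, both taking $C$ and $\varepsilon$ and running in time polynomial in $|C|$ and $1/\varepsilon$, such that:*

- *the pair (history, truth value of the query) is within $\varepsilon$ of $(\mathrm{Sim}(y),b)$;*
- *$y$ can be recovered from $\mathrm{Sim}(y)$ with probability at least $1-\varepsilon$.*

**Theorem 2.5** *Let $\mathcal A$ be a finite set of actions, each fallible or parity-preserving.*

1. *If all actions are balanced, then $\mathcal A$ has an efficient filter.*
2. *Otherwise $\mathcal A$ is universal.*

We will twice use the following fact. If laws $P,Q$ of a pair $(h,z)$ are within $\varepsilon$, then
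$$E_{h\sim P}\,\|P(\cdot\mid h)-Q(\cdot\mid h)\|\le 2\varepsilon. \tag{1}$$
Indeed, the left side is the distance from $P$ to the law $P(h)Q(z\mid h)$, and that law is within $\varepsilon$ of $Q$.

**Lemma 2.6** *An efficient filter for a universal model gives inference in every circuit $C$, with expected error $\varepsilon$, in time polynomial in $|C|$ and $1/\varepsilon$. If one-way functions exist, a universal model has no polynomial-time filter even with expected error $1/3$.*

PROOF Run a filter with error $\varepsilon'$ on $\mathrm{Sim}(y)$. By (1) and a change of measure, its output is within $\varepsilon'+3\varepsilon$ of $P(b=1\mid \mathrm{Sim}(y))$ in expectation. Since $y$ is recoverable, that quantity is within $2\varepsilon$ of $P(b=1\mid y)$ in expectation. This proves the first claim.

One-way functions give a pseudorandom generator from $m$ to $2m$ bits (Håstad *et al.* 1999). Let $b$ be fair, and let $y$ be pseudorandom if $b=0$ and uniform if $b=1$. Then $E|P(b=1\mid y)-b|\le2^{-m}$. Take $\varepsilon'=1/3$ and $\varepsilon=1/100$, and guess $b=1$ with probability $\hat p$. For large $m$ the guess is right with probability above $0.6$, which breaks the generator. ■

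## 3 Sampling Trajectories of Balanced Actions

In this section we prove Theorem 2.5(1). We first express the posterior as a network. We then show how to split one node of the network, and use splitting to bound the mixing time.

### 3.1 The Trajectory Network

A *table* is a nonzero function $F:\{0,1\}^4\to\mathbb R_{\ge0}$ supported on strings of one parity. Its coordinates are *ports*. The eight strings of that parity form four complementary pairs $\{z_k,\bar z_k\}$. Put
$$a_k=\sqrt{F(z_k)F(\bar z_k)}.$$
The table is *balanced* if each $a_k$ is at most the sum of the others. A port is *fixed* if it is constant on the support. A table with a fixed port is balanced, since all its $a_k$ vanish.

A history gives $N=n+T$ nodes, each with a balanced table.

- Each initial fluent gives the point mass at $0000$, with the first port as its output.
- A two-fluent action gives the table $A(x,y)$.
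- A single-fluent step or action gives weight $M_o(x,y)$ to the string $(x,y,x\oplus y,0)$.

A *wire* joins each output port to the next input port of the same fluent. It has weight $1-\delta$ if its ends agree and $\delta$ otherwise, where $0<\delta\le1/2$. For an assignment $x$ to all ports, let $W(x)$ be the product of the wire weights, and define
$$\mu(x)\propto W(x)\prod_vF_v(x_v).$$
This is the posterior over trajectories in the *perturbed model*, where each argument is flipped with probability $\delta$ just before each step.

> **PROCEDURE** Filter$(h,\varepsilon)$
> 1. Build the network with $\delta=\varepsilon/(12T)$.
> 2. Repeat $\lceil3/\varepsilon^2\rceil$ times:
>    - Set each node to a string that maximizes its table.
>    - Make $\lceil256N^3\delta^{-4}(N\ln(3/\delta)+\ln(3/\varepsilon))\rceil$ updates. Each redraws a uniformly chosen node from $\mu$, given all other nodes.
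>    - Evaluate $\varphi$ on the last output ports.
> 3. Return the average.

### 3.2 Splitting a Table

Write $\langle F,R\rangle=\sum_zF(z)R(z)$. For a set $\pi$ of ports, $z\oplus\pi$ is $z$ with those ports flipped, and $G^\pi(z)=G(z\oplus\pi)$.

**Lemma 3.1** *Let $F$ be a balanced table, let $i$ be a port, and let $F_0,F_1$ be the restrictions of $F$ to the two values of $i$. Let $F^0,F^1$ be nonnegative combinations of $F_0,F_1$. Let $R^0,R^1$ be positive functions with $\langle F^0,R^0\rangle=\langle F^1,R^1\rangle=1$. Then there are finitely many tables $G_t$, port sets $\pi_t$ and positive probabilities $m_t$ such that*
$$F^0=\sum_tm_t\frac{G_t}{\langle G_t,R^0\rangle},\qquad F^1=\sum_tm_t\frac{G_t^{\pi_t}}{\langle G_t^{\pi_t},R^1\rangle}. \tag{2}$$
*Each $\pi_t$ is empty or consists of $i$ and one other port. Port $i$ and the ports of $\pi_t$ are fixed in $G_t$.*

PROOF For $c=0,1$, use the piece $G=F_c$ with $\pi=\emptyset$. Its probability is the smaller of the masses that $F^0R^0$ and $F^1R^1$ give to value $c$ at port $i$. We omit pieces of probability zero. If anything remains, it is a positive multiple of one restriction in $F^0$ and of the opposite restriction in $F^1$. The two remainders have the same mass $S$.

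Label the strings so that the $z_k$ lie on the side remaining in $F^0$. The remaining masses are $p_k=F(z_k)r_k$ and $q_k=F(\bar z_k)\bar r_k$, for some positive $r_k,\bar r_k$. With $n_k=r_k\bar r_k$, we have $p_kq_k=a_k^2n_k$.

Call a nonnegative vector $(p',q')$ a *strand* if it is supported on two indices $k\ne l$ and
$$p'_k+p'_l=q'_k+q'_l,\qquad p'_kq'_k/n_k=p'_lq'_l/n_l. \tag{3}$$
A nonzero strand gives a piece. Let $G$ take the values $p'_k/r_k$ and $p'_l/r_l$ at $z_k$ and $z_l$, and vanish elsewhere. Let $\pi$ be the two ports on which $z_k$ and $z_l$ agree, one of which is $i$. Flipping $\pi$ sends $z_k$ to $\bar z_l$ and $z_l$ to $\bar z_k$. The second equation of (3) says that $G^\pi$ is proportional to the table with values $q'_l/\bar r_l$ and $q'_k/\bar r_k$ at those strings. The first says that the masses match. So it suffices to write $(p,q)$ as a sum of strands.

Equal masses at $p'_k$ and $q'_l$, with $k\ne l$ and zeros elsewhere, form an *elementary* strand. Suppose that $p_k+q_k\le S$ for all $k$. Then Hall's condition gives a nonnegative matrix with zero diagonal, row sums $p$ and column sums $q$. Its entries are the required elementary strands.

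Otherwise, say $p_1+q_1>S$. For $l=2,3,4$, choose $P_l,Q_l\ge0$ with
$$P_l-Q_l=q_l-p_l,\qquad P_lQ_l=a_l^2n_1.$$
Placing $(P_l,Q_l)$ at index 1 and $(p_l,q_l)$ at index $l$ gives a strand. The sum of these three strands agrees with $(p,q)$ except at index 1. There it equals some $(P,Q)$ with $P-Q=p_1-q_1$. By Cauchy–Schwarz and balance,
$$PQ\ge n_1(a_2+a_3+a_4)^2\ge n_1a_1^2=p_1q_1 .$$
Hence $P\ge p_1$.

Alternatively, match every $p_l$ and $q_l$ with $l\ge2$ to index 1 by elementary strands. This sum also agrees with $(p,q)$ except at index 1, where it equals $(S-q_1,S-p_1)$. The difference is again $p_1-q_1$, and now $S-q_1<p_1$. A convex combination of the two sums therefore equals $(p,q)$. ■

### 3.3 Correctness and Complexity

**Theorem 3.2** *For every network of $N$ balanced tables with the wire weights above, the Gibbs sampler has spectral gap at least $\delta^4/(256N^3)$.*

PROOF Fix a function $f$, and let $f_v=f-E_\mu[f\mid\text{all nodes but }v]$. Let $s$ be a port that is not fixed, and let $\mu^c=\mu(\cdot\mid x_s=c)$. We construct a random path from $\mu^0$ to $\mu^1$.

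A *stage* consists of balanced tables $G_v$ and a set $\pi$ of fixed ports. It defines two distributions,
$$\nu^0(x)\propto W(x)\prod_vG_v(x_v),\qquad \nu^1(x)\propto W(x)\prod_vG_v((x\oplus\pi)_v).$$
A wire is *live* if one end is in $\pi$ and the other is not fixed. On the support of $\nu^0$, the ratio $\nu^1(x\oplus\pi)/\nu^0(x)$ has mean 1 and varies only through live wires. Each live wire changes it by a factor of at most $\delta^{-2}$. So with at most two live wires,
$$\nu^0(x)\le\delta^{-4}\nu^1(x\oplus\pi). \tag{4}$$
With no live wires, $\nu^0(x)=\nu^1(x\oplus\pi)$.

We *split* a stage at a port $i$ of node $v$ as follows. The law of $x_v$ under $\nu^0$ is $G_vR^0$, and the law of $(x\oplus\pi)_v$ under $\nu^1$ is $G_vR^1$. Here $R^0,R^1$ are positive because wire weights are positive. Apply Lemma 3.1 with $F=F^0=F^1=G_v$. With probability $m_t$, replace $G_v$ by $G_t$ and add $\pi_t$ to $\pi$.

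Both $G_t$ and $G_t^{\pi_t}$ are supported inside the support of $G_v$. Thus fixed ports stay fixed, and $\pi_t$ is disjoint from $\pi$. By (2), the expectation of each new $\nu^c$ is the old $\nu^c$.

The first split is at $s$. It starts from the original tables and $\pi=\emptyset$, and takes $F^0,F^1$ to be the two restrictions at $s$. It gives $E\nu^c=\mu^c$ and at most two live wires. While a live wire exists, choose one by a fixed rule and split at its unfixed end. That wire ceases to be live, and at most one other becomes live. Each port is used at most once, so the process stops after $\tau\le4N$ splits.

Draw $X$ from the final $\nu^0$. Put $X_k=X\oplus\pi^{(k)}$, where $\pi^{(k)}$ is the set $\pi$ after $k$ splits. Then $X_0\sim\mu^0$ and $X_\tau\sim\mu^1$. Given the first $k\ge1$ splits, $X$ has the current law $\nu^0$. By (4) and optional stopping, the law of $X_\sigma$ is at most $\delta^{-4}\mu^1$ for every stopping time $1\le\sigma\le\tau$.

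A split at node $v$ changes only that node, so $f$ and $f_v$ have the same increment. The times just before and just after the split at a given port are stopping times, if we set them to $\tau$ when the port is never used. Each node has four ports. Cauchy–Schwarz and $(a-b)^2\le2a^2+2b^2$ now give
$$(E_{\mu^1}f-E_{\mu^0}f)^2\le 4N\cdot16\,\delta^{-4}\sum_v\big(E_{\mu^0}f_v^2+E_{\mu^1}f_v^2\big).$$
Multiplying by $\mu(x_s=0)\mu(x_s=1)$ yields
$$\operatorname{Var}_\mu E_\mu[f\mid x_s]\le64N\delta^{-4}\sum_vE_\mu f_v^2. \tag{5}$$

Conditioning on port values preserves balance. So (5) holds for every such conditional law, with the same functions $f_v$, since we used only that $f-f_v$ does not depend on node $v$. Reveal the $4N$ ports one at a time and sum the expected conditional variances. This gives
$$\operatorname{Var}_\mu f\le256N^2\delta^{-4}\sum_vE_\mu f_v^2 .$$
The Dirichlet form of the sampler is $N^{-1}\sum_vE_\mu f_v^2$, and the claim follows. ■

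PROOF OF THEOREM 2.5(1) Under any controller, the perturbed model makes a flip with probability at most $2T\delta$. By (1), its posterior is within $4T\delta=\varepsilon/3$ of the true posterior on average.

The sampler is an average of orthogonal projections, so its eigenvalues are nonnegative. If its gap is $\gamma$, its distance from $\mu$ after $t$ updates from $x_0$ is at most $\mu(x_0)^{-1/2}e^{-\gamma t}$. Our starting point has $\mu(x_0)\ge8^{-N}\delta^{2N}$. By Theorem 3.2, each run ends within $\varepsilon/3$ of $\mu$. Averaging adds expected error at most $\varepsilon/3$.

The procedure makes $O(N^8\varepsilon^{-6}\log(N/\varepsilon))$ updates, each involving at most eight strings. ■

If the system itself has flip noise $\delta$, the same sampler is accurate on every possible history, in time polynomial in the input size and $1/\delta$.

## 4 Computing with Unbalanced Actions

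In this section we prove Theorem 2.5(2). We define what it means for a model to copy bits, show that the unbalanced actions do so, and show that copying implies universality.

### 4.1 Trials

A *trial* is a controller that acts on some input fluents and on fresh fluents. It either rejects, or accepts and names output fluents. Its matrix $M(x,y)$ is the probability of accepting with output $y$ on input $x$. We require every accepting history to contribute a scalar multiple of $M$. Trials are closed under acyclic composition. A trial without inputs may also be repeated on fresh fluents, a bounded number of times, until it accepts.

A fixed function $H(x,y)$ is *available* if there is a constant $c$ with the following property. Given $\eta\le1/2$, we can run in time $\eta^{-c}$ a trial with matrix $\lambda\tilde H$, where
$$\lambda\ge\eta^c,\qquad \|\tilde H-H\|_\infty\le\eta.$$
Fixed acyclic compositions of available functions are available. Single-fluent steps give every nonnegative rational $2\times2$ matrix up to a scalar. In particular, we may negate a fluent or weight its two values.

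Let $\mathrm{EQ}_{i,o}$ be the indicator that $i$ inputs and $o$ outputs are all equal. We can remove an input by feeding it a fair coin, and an output by ignoring it. A model *copies* if $\mathrm{EQ}_{2,0}$ and $\mathrm{EQ}_{0,3}$ are available. Note that $\mathrm{EQ}_{1,2}$, applied twice to a coin, gives $\mathrm{EQ}_{0,3}$.

The *support polytope* of an action $A$ is the convex hull of the points $(x,y)$ with $A(x,y)>0$.

**Lemma 4.1** *If the endpoints of an edge of the support polytope differ in $i$ inputs and $o$ outputs, then $\mathrm{EQ}_{i,o}$ is available.*

PROOF Choose an integer linear function $\ell$ that is minimized on the polytope exactly along the edge. Weights on single fluents multiply $A(x,y)$ by $\eta^{\ell(x,y)}$, up to a fixed power of $\eta$. All points except the two endpoints then have relative weight $O(\eta)$. Equalize the endpoints by a constant weight on a coordinate where they differ. Supply constants to their common inputs, ignore their common outputs, and negate the other coordinates as needed. ■

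**Lemma 4.2** *If a model copies, then every fixed rational distribution $Q$ on $\{0,1\}^k$ is available as a function without inputs.*

PROOF Joining copies of $\mathrm{EQ}_{0,3}$ by $\mathrm{EQ}_{2,0}$ gives every $\mathrm{EQ}_{0,d}$. A single-fluent matrix followed by $\mathrm{EQ}_{2,0}$ gives any nonnegative rational factor on two inputs. We can therefore build any fixed graphical model with pairwise factors.

Use output variables $x_1,\dots,x_k$ and a hidden variable $u_z$ for each $z\in\{0,1\}^k$. Give $u_z$ weight $\eta$ when false and $Q(z)$ when true. Pairwise factors enforce that $u_z$ implies $x=z$. Summing out the hidden variables leaves $\eta^{2^k-1}(Q(x)+\eta)$. It suffices to run each component with accuracy $\eta^{2^k}$. ■

### 4.2 Unbalanced Actions Copy

**Lemma 4.3** *A model copies if it contains a fallible action of arity at least two that is not a pair toggle.*

PROOF Let $\Delta(x)=g(x)-x\in\{0,\pm1\}^k$, and let $D(x)$ be its support. Write $x^l$ for $x$ with fluent $l$ negated.

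*Obtaining $\mathrm{EQ}_{2,0}$.* We claim that for some real vector $\theta$, the function $m_\theta(x)=\max(0,\theta\cdot\Delta(x))$ is not affine on the cube. Suppose all these functions are affine. For $\theta=\pm e_j$, the function indicates that $g$ raises, or lowers, fluent $j$. An affine 0/1 function is a constant or a literal, and this one vanishes for one value of $x_j$. Hence $\Delta_j$ depends only on $x_j$.

No argument is idle, so after relabeling values we have $\Delta_1(0)=\Delta_2(0)=1$. Write $\Delta_1(1)=-\alpha$ and $\Delta_2(1)=-\beta$, with $\alpha,\beta\in\{0,1\}$. For $\theta=e_1-e_2$,
$$m_\theta(00)+m_\theta(11)=\max(0,\beta-\alpha)<1+\beta=m_\theta(01)+m_\theta(10).$$
This contradiction proves the claim.

Thus $\max(\theta\cdot x,\theta\cdot g(x))$ has unequal diagonal sums on some square of the cube. Perturb $\theta$ so that this persists and each maximum is attained by a unique output. Restrict the support polytope to the face whose inputs lie in the square. Add a linear function of the inputs that equalizes the two ends of each diagonal. Exactly two support points now attain the maximum, and they differ in two inputs. Lemma 4.1 applies.

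*Obtaining $\mathrm{EQ}_{0,3}$.* The points $(x,x)$ and $(x,g(x))$ span an edge when they are distinct. So we are done if some $|D(x)|\ge3$, and we assume that $|D(x)|\le2$ for all $x$.

If $D(x)\ne D(x^l)$, the face with inputs in $\{x,x^l\}$ is a triangle or a tetrahedron. Any two of its vertices then span an edge. If in addition $D(x)$ is nonempty and $l\notin D(x)$, the edge from $(x,g(x))$ to $(x^l,x^l)$ changes one input and at least two outputs. This gives $\mathrm{EQ}_{1,2}$. We may therefore assume that a nonempty $D(x)$ is unaffected by changing fluents outside it.

Suppose that $D=D(x)$ and $D'=D(x')$ are nonempty and different. No state can agree both with $x$ on $D$ and with $x'$ on $D'$. Hence $D\cap D'=\{l\}$ for some $l$ with $x_l\ne x'_l$. There is then a state $u$ with $D(u)=D$ and $D(u^l)=D'$. The edge from $(u,g(u))$ to $(u^l,g(u^l))$ changes input $l$, output $l$, and the outputs in $D\triangle D'$. This again gives $\mathrm{EQ}_{1,2}$.

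In the remaining case all nonempty sets $D(x)$ are equal, and all arguments outside that set are idle. Then $g$ is a pair toggle, which we excluded. ■

**Lemma 4.4** *A model copies if it contains an unbalanced parity-preserving action.*

PROOF View the action as a table with $a_1>a_2+a_3+a_4$. The four sign vectors $\sigma_k=2z_k-\mathbf 1$ are orthogonal. Weights on the ports multiply the entries at $z_k$ and $\bar z_k$ by $e^{\theta\cdot\sigma_k}$ and $e^{-\theta\cdot\sigma_k}$. We can therefore prescribe these four factors independently. If $a_k>0$, make both entries equal $a_k$. If $a_k=0$, make both at most $\eta$. The weights are polynomially bounded in $1/\eta$ and can be approximated by rationals. So the table with value $a_k$ at both $z_k$ and $\bar z_k$ is available.

If $a_2=a_3=a_4=0$, this is $\mathrm{EQ}_{2,2}$ up to negations, and we are done. Otherwise the action is not deterministic, since a deterministic action has every $a_k\in\{0,1\}$. Some input therefore reaches both outputs of its parity. The other input of that parity reaches one of them as well. Fixing the first input, or observing the shared output, gives *exact* trials for $\mathrm{EQ}_{0,2}$ and $\mathrm{EQ}_{2,0}$ after constant weights and negations.

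Use $\mathrm{EQ}_{0,2}$ to turn the inputs of the symmetric table into outputs. After negations, we have a distribution on four bits with relative weight 1 on $0000$ and $1111$. The other three complementary pairs have weights $b,c,d$ with $s=b+c+d<1$. Order the ports so that the least weight, $d$, lies on $0011$ and $1100$.

Join the last two bits of one sample to the first two bits of another by $\mathrm{EQ}_{2,0}$. The four weights become $1+d^2$, $b^2+c^2$, $2bc$ and $2d$. Since $d\le s/3$, the new ratio $s'$ satisfies
$$1-s'=\frac{(1-s)(1+s-2d)}{1+d^2}\ge(1-s)\frac{1+s/3}{1+s^2/9}\ge(1-s)(1+s/5).$$
Thus $s'\le s-s(1-s)/5$. After $r=O(\log(1/\eta))$ rounds, the distribution is within $\eta$ of four equal fair bits.

It remains to bound the cost. The two joined pairs have the same law, so they agree with probability at least $1/4$. A round therefore accepts with probability bounded below, and it enlarges small errors by at most a constant factor. A constant number of attempts at each level of the recursion keeps the acceptance probability above $1/2$. Both the running time and the initial error grow by a factor $2^{O(r)}=\eta^{-O(1)}$. Starting with accuracy a suitable power of $\eta$ shows that $\mathrm{EQ}_{0,4}$ is available. ■

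### 4.3 Copying Implies Universality

**Theorem 4.5** *Every model that copies is universal.*

We cannot wait for a large circuit of trials to accept all at once. Instead, we prepare pieces of constant size and connect them by comparisons that reveal nothing when they fail.

**Comparing Hidden Bits** Take a trial for $\mathrm{EQ}_{2,0}$ with fixed accuracy, and add a little flip noise to one input. Its matrix is positive. Constant algebraic weights on the inputs make it proportional to
$$\begin{pmatrix}1-\rho&\rho\\ \rho&1-\rho\end{pmatrix},$$
where the constant $\rho>0$ is as small as we wish. Call this trial the *test*. It accepts uniform inputs with some constant probability $\lambda>0$. Fix $L$ with $(1-\lambda)^L\le\rho$.

A *box* for a bit $u$ consists of a plain copy of $u$ and $L$ pairs $(u\oplus r_j,r_j)$, where the pads $r_j$ are independent fair bits. To *compare* boxes for $u$ and $u'$, run the test on $u\oplus r_j$ and $u'\oplus r'_j$ for $j=1,\dots,L$. At the first acceptance, observe $r_j,r'_j$ and return $r_j\oplus r'_j$. If no test accepts, return a public fair coin. The two boxes are not used again.

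The tested bits are uniform whatever $u$ and $u'$ are. So the test histories are independent of $(u,u')$. Given acceptance, the observed pads are
$$(r_j,r'_j)=(u\oplus\xi,\ u'\oplus\xi\oplus e), \tag{6}$$
where $\xi$ is fair and $e$ is Bernoulli$(\rho)$. These two bits are independent of each other and of $(u,u')$.

We will prepare finitely many fixed distributions of boxes. By Lemma 4.2 and repetition, each takes time $\eta^{-O(1)}$ and has error and failure probability at most $\eta$. We first analyze an *ideal process*. In it, every preparation accepts with exactly the intended distribution, independent of its history, and the test uses its exact weights.

**Gates** To apply a fixed Boolean map $\gamma$ to boxed inputs $u$, prepare boxes for a uniform mask $u'$. In the same preparation, include boxes for $\gamma(u'\oplus z)$ for every $z$. Compare each input with its mask bit, obtaining a vector $z$. Keep the boxes with index $z$.

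Write $z=u\oplus u'\oplus e$. The boxes we keep hold $\gamma(u\oplus e)$, with unused pads. Since $u'$ is uniform, the observed pads in (6) are uniform and independent of $(u,e)$. If no test accepts, the corresponding bit of $e$ is fair. We have proved the following.

**Lemma 4.6** *In the ideal process, a gate flips each input independently with probability at most $2\rho$ and then applies $\gamma$. The joint law of its flips and its public record does not depend on the inputs or on the past.*

**Bundles** A *bundle* is a list of $B$ boxes, where $B$ is a large square. It is *good* for a bit if at most 1% of its entries differ from that bit. To *restore* a bundle, triplicate every entry, reorder the three lists by independent public uniform permutations, and apply majority gates coordinatewise.

**Lemma 4.7** *For small enough $\rho$, each of the following holds in the ideal process except with probability $2^{-\Omega(B)}$.*

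1. *With $2^{O(B)}$ preparations and tests, the controller obtains a bundle that is good for a fair bit independent of the history.*
2. *Restoring a bundle with at most 3% wrong entries gives a good bundle.*
3. *Two bundles that are good for the same bit hold identical values after $B$ restorations with the same permutations and flips.*

PROOF (1) There are explicit graphs of degree at most 8 on $B$ vertices in which every set of $j\le B/2$ vertices has at least $c_0j$ outgoing edges, for a constant $c_0>0$ (Hoory, Linial, & Wigderson 2006). For each vertex, prepare nine boxes holding one fair bit. Make one comparison along each edge. Accept if every comparison has an accepting test and returns 0. This has probability $2^{-O(B)}$, so $2^{O(B)}$ attempts suffice.

Keep one unused box from each vertex. By (6), the posterior weight of an assignment is proportional to $(\rho/(1-\rho))^t$, where $t$ is the number of edges whose ends disagree. This law is invariant under complementation. So the majority value, with ties broken by the first entry, is fair given the history. The minority exceeds 1% with probability at most $2^B(2\rho)^{c_0B/100}\le2^{-B}$.

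(2) Each majority gate reads three independent uniform positions. The expected fraction of wrong outputs is therefore at most $3(0.03)^2+O(\rho)<0.005$. One transposition in a permutation, or one changed flip, alters the number of wrong outputs by $O(1)$. By the bounded differences inequality for permutations and independent variables (McDiarmid 1989), a deviation of $0.005B$ has probability $2^{-\Omega(B)}$.

(3) By (2), both bundles stay good except with probability $2^{-\Omega(B)}$. Suppose that they are good and disagree in $d$ positions. A majority gate gives different outputs only if one input differs between the runs and another input is wrong in at least one run. The expected number of disagreements after a restoration is thus at most $6(0.02+4\rho)d\le d/2$. So the probability that the bundles stay good and still differ after $B$ rounds is at most $B2^{-B}$. ■

PROOF OF THEOREM 4.5 Write $C$ with NAND gates and fan-out gates. The controller has three phases.

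1. It creates a bundle for each input bit by Lemma 4.7(1). Let $s$ be the vector of these bits.
2. It evaluates $C$, applying each gate coordinatewise and restoring its outputs.
3. It restores each bundle for $y$ another $B$ times, and observes the plain copies in those bundles.

The query is the majority of the plain copies in the bundle for $b$. This is a formula of size $2^{O(B)}$.

By a Chernoff bound, a gate applied to good bundles leaves at most 3% wrong entries, except with probability $2^{-\Omega(B)}$. So, except with probability $|C|2^{-\Omega(B)}$, phase 2 ends with bundles that are good for $(y,b)=C(s)$. The query then has value $b$. By Lemmas 4.6 and 4.7(1), the history of the first two phases is independent of $s$.

Given $y$, the simulator runs the first two phases itself, including the hidden fluents. It overwrites the bundles that phase 3 will use with error-free bundles for $y$, and then runs phase 3.

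Suppose we make the same replacement in the controller's run, using that run's own $y$. By the independence just noted, the pair (history, $b$) then has the law of $(\mathrm{Sim}(y),b)$. By Lemma 4.6, we can couple the runs with and without replacement so that they share their permutations, flips and public gate records. By Lemma 4.7(3), their final observations also agree, except with probability $|C|2^{-\Omega(B)}$. By Lemma 4.7(2), majority votes recover $y$ from these observations with the same bound on failure.

Choose $B=O(\log(|C|/\varepsilon))$ so that these errors total at most $\varepsilon/2$. The number of preparations and tests is polynomial in $|C|/\varepsilon$ and does not depend on $\eta$. Replacing an ideal preparation by a real one changes the law by $O(\eta)$. So does rounding the weights of a test. An inverse polynomial $\eta$ makes all these changes, in both the controller and the simulator, total at most $\varepsilon/2$. ■

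PROOF OF THEOREM 2.5(2) An unbalanced action of $\mathcal A$ is either parity-preserving, or fallible of arity at least two and not a pair toggle. The model copies by Lemma 4.4 or Lemma 4.3, and Theorem 4.5 applies. ■

## 5 Conclusion and Future Work

We classified filtering for fallible actions and parity-preserving two-fluent actions, with single-fluent steps available and error averaged over the histories of an adaptive controller. Balanced models have a polynomial-time filter, with no assumption on treewidth or forgetting. In every other such model, an agent can reach belief states that encode arbitrary inference problems.

Three questions remain open. First, the classification does not cover all stochastic actions, although Lemma 4.1 and Theorem 4.5 apply to all of them. Second, our hardness proof uses feedback, and action sequences fixed in advance may have a larger tractable class. Third, for noiseless balanced models we prove accuracy on average over histories, and we do not know whether polynomial time suffices for every history of positive probability. The exponent in our running time is also large, and we have not evaluated the sampler empirically.
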